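# A Variational Proof of the Optimality Conditions for Boundary Control of Convex Balance Laws with State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the necessary optimality conditions of Schmitt and Ulbrich for a scalar balance law with pointwise constraints on the terminal state. As in their work, the flux is strongly convex, the source is affine in the state and vanishes near the parabolic boundary, and the initial and inflow data switch between $C^1$ functions. The optimal control is assumed to be nondegenerate and to satisfy Robinson's constraint qualification. The central step is the differentiability of the shock positions. We obtain it, together with its adjoint formula, from an envelope argument for Lax–Oleinik minimizers and Duhamel's formula. Under the same assumptions and for a $C^1$ regularization term, we also recover the subsequential convergence of the Moreau–Yosida multipliers.

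**Key words.** optimal control, balance law, state constraints, Lax–Oleinik formula

**AMS subject classifications.** 49K20, 35L65, 35F21, 49J50

## 1. Introduction

This paper is concerned with the problem

$$\min_{w\in W_{ad}} J(w):=\int_a^b\psi\big(y(T,x;w),y_d(x)\big)\,dx+R(w)\quad\text{s.t.}\quad y(T,\cdot;w)\le y_{\max}\ \text{ on }[a,b],\tag{P}$$

where $y$ is the entropy solution of

$$y_t+f(y)_x=g\big(t,x,y,z(t,x)\big)\ \text{ on }\Omega_T:=(0,T]\times\Omega,\qquad y=u\ \text{ on }\Gamma.\tag{1}$$

Here $\Omega=(\mathfrak a,\mathfrak b)\supset[a,b]$ is bounded. The set $\Gamma$ consists of the initial line and the two *sides* $x=\mathfrak a$ and $x=\mathfrak b$, where the data are imposed in the sense of [1]. On each of these three parts, $u$ switches between a fixed number of $C^1$ functions, called *pieces*, each defined on the whole part. The control $w$ consists of the pieces, the switching points and $z\in C([0,T];C^1(\mathbb R)^m)$. These tuples form a Banach space $W$.

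Since shocks move with $w$, the terminal state is not continuous into $L^\infty$. Schmitt and Ulbrich [15, Theorem 24 and Corollary 26] nevertheless obtained a multiplier rule for (P) by rescaling the smooth parts of the terminal state to fixed intervals. The difficulty is to differentiate the shock positions. Following [11, 12, 16, 17], they test the equation for the difference of two states with reversible solutions [2] of averaged adjoint equations. This requires a one-sided Lipschitz condition, which fails at rarefaction centers, so the domain is cut into layers and the coefficients are modified.

We keep their rescaling and replace the sensitivity analysis. The primitive of $y$ is the minimum of an action over paths. Using the minimizer for one control as a competitor for another gives the first variation of the mass between two points. All switching points are handled by the same operation, the shift of a vertex of the path. Duhamel's formula then produces the adjoint state, and the mass determines the shock position. From the theory of balance laws we use only well-posedness and the basic properties of generalized characteristics.

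The minimum principle goes back to Lax [9] and Oleinik. Boundary versions are due to LeFloch [10] and to Joseph and Veerappa Gowda [8], whose paths we use; see [14] for a source $\alpha(t)y$. The envelope argument is Danskin's [6]. The closest use of it that we know is by Esteve-Yagüe and Zuazua [7], who obtain Gâteaux derivatives with respect to initial data for Hamilton–Jacobi equations on the whole space. The recovery of shock shifts from the mass and the characteristic form of the adjoint state come from the theory of shift-differentiability [3, 16, 17]. For transport along a Filippov flow see [13].

Section 2 treats the state equation. Remark 4 there describes some borderline configurations that we exclude explicitly, because the optimality system need not be defined for them. Section 3 contains the optimality conditions and Section 4 the Moreau–Yosida multipliers. The envelope argument is given in Appendix A.

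## 2. The initial-boundary value problem

### 2.1. Assumptions and classical results

**(A1)** $f\in C^2(\mathbb R)$ and $\inf f''>0$. The source $g\in C([0,T];C^1_{\rm loc}(\mathbb R\times\mathbb R\times\mathbb R^m))$ is Lipschitz in $x$ and affine in $y$. For some $\varepsilon_g>0$ it vanishes in the *collar*, where $t\le\varepsilon_g$ or $x\notin(\mathfrak a+\varepsilon_g,\mathfrak b-\varepsilon_g)$.

**(A2)** $W_{ad}\subset W$ is convex. Its elements have strictly ordered interior switching points, and their pieces satisfy $f'(u)>0$ on the left side and $f'(u)<0$ on the right side. Moreover, $\psi$ and $y_{\max}$ are $C^1$, $y_d\in BV$, and $R$ is Fréchet differentiable.

These assumptions are in force throughout. We fix $\bar w\in W_{ad}$, with state $\bar y$ and data $\bar u,\bar z$, and consider controls in a small ball of $W$ around $\bar w$. For such controls the boundary condition means that, a.e. on each side, the trace of $y$ satisfies

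$$y=u,\qquad\text{or}\qquad f'(y)\text{ points strictly outward and }f(y)\ge f(u).\tag{2}$$

**Notation 1.** We orient $\Gamma$ down the left side, along the initial line and up the right side. The limits $u(P\pm)$ refer to this orientation. The *nodes* are the switching points $P_j=P_j(w)\in\Gamma$ and the two corners. A node with $u(P-)<u(P+)$ is a *fan center*. Jumps in $x$ are written $[\varphi]=\varphi(x-)-\varphi(x+)$.

For two controls put $\delta w=w-\hat w$, $h=\|\delta w\|$ and $\Delta\Phi=\Phi(w)-\Phi(\hat w)$. Landau symbols refer to $w,\hat w\to\bar w$. A map $\Phi$ is *strictly differentiable* at $\bar w$ if $\Delta\Phi=\Phi'(\bar w)\delta w+o(h)$. The components of $\delta w$ are $\delta P_j$, $\delta z$ and $\delta u$, where $\delta u(P)$ is the variation of the piece that $\bar w$ uses at $P$.

A *characteristic* is a Lipschitz curve $\xi$, lying in $\Omega$ except possibly at its ends, with $f'(y(t,\xi+))\le\dot\xi\le f'(y(t,\xi-))$ a.e. It is *genuine* if the two bounds agree a.e. The following facts are classical. Part (i) goes back to [1] and the others to [5]; see [12, 16] for sources of the present regularity.

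**Proposition 2.**

(i) *Problem (1) has a unique entropy solution $y\in C([0,T];L^1(\Omega))$. For $t>0$, the function $y(t,\cdot)$ has bounded variation and no upward jumps, and*

$$|y|\le C,\qquad\|\Delta y(t,\cdot)\|_{L^1(\Omega)}\le Ch.\tag{3}$$

(ii) *Strictly between the ends of a genuine characteristic, $y(t,\xi(t)\pm)=q(t)$, where*

$$\dot\xi=f'(q),\qquad\dot q=g\big(t,\xi,q,z(t,\xi)\big).\tag{4}$$

(iii) *At every $(t,x)\in\Omega_T$ there end genuine characteristics with terminal values $y(t,x-)$ and $y(t,x+)$, and they extend backward to $\Gamma$. If these values agree, the backward characteristic is unique.*

(iv) *From every $(s,x)\in\Omega_T$ there starts a unique forward characteristic $X(\cdot;s,x)$, up to the time at which it reaches a side. It depends continuously on $(s,x)$ and monotonically on $x$.*

### 2.2. Nondegeneracy

**Definition 3.** Genuine characteristics are always continued backward to $\Gamma$. The starting point and initial value form the *foot* $(P,q)$. The characteristic is a *fan edge* if $P$ is a fan center and $q\in\{u(P-),u(P+)\}$. An *exit point* is a point of a side at which a genuine characteristic ends. A *transition point* is an exit point that is immediately followed, on its side, by a time interval without exit points.

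We say that $\bar w$ satisfies (ND) if the following hold for $\bar y$.

**(ND1)** $\bar y(T,\cdot)$ has finitely many jumps in $[a,b]$, none at $a$ or $b$, and is Lipschitz between them. Exactly two genuine characteristics end at each jump.

**(ND2)** No fan edge ends, at time $T$, at $a$, at $b$ or at one of these jumps. No genuine characteristic reaches $\{T\}\times[a,b]$ from a node at which $\bar u$ is continuous.

**(ND3)** Only one genuine characteristic ends at each transition point. On no time interval immediately before such a point does $f(\bar y)=f(\bar u)$ hold a.e. on that side.

**Remark 4.** This is the nondegeneracy condition of [15], expressed through genuine characteristics. (ND1) excludes shock generation, shock interaction and centered compression waves at time $T$. (ND3) follows from two requirements in [15]: the state is $C^1$ around the arriving characteristic, and $|f(\bar y)-f(\bar u)|$ is bounded away from zero where $\bar y\ne\bar u$.

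We explicitly exclude four borderline configurations that the wording in [15] leaves open:

- an unbounded one-sided slope at a jump;
- a fan edge, and thus a kink, at $a$ or $b$;
- a characteristic reaching $[a,b]$ from a node without a jump, where a small perturbation opens a new fan;
- a shock that merely touches a side, which we count as a transition point.

In these cases the functions $Y_k,x_k$ of Theorem 9, in terms of which the optimality conditions are stated, need not exist or be differentiable. For the last case take $f=y^2/2$, $g=0$, $\Omega=(0,3)$ and $T=2$. Let the initial datum be $1$ on $(0,\frac12)$ and $-2$ elsewhere, let the right datum be $-2$, and let the left datum switch from $1$ to $4$ at time $1+s$. For small $|s|$, the terminal shock lies at $1-\frac54s$ if $s\le0$ and at $1-s$ if $s\ge0$.

The proof of Theorem 12 uses (ND) only through the existence and differentiability of $Y_k$ and $x_k$. It therefore also covers any borderline case in which these happen to hold.

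### 2.3. Optimal paths

Let $L$ be the convex conjugate of $f$, and let $G(t,x)=\int_{\mathfrak a}^x g(t,\cdot,y,z)$. Then $G_x=0$ in the collar. By (1) there is a Lipschitz function $V$ with

$$V_x=y,\qquad V_t=G-f(y),\qquad V(0,\mathfrak a)=0.$$

By (3), $G$ and $V$ depend continuously on $w$ in the maximum norm. For $V$, consider first its spatial mean.

A *path* is a Lipschitz curve $\gamma:[s,t]\to\bar\Omega$ made of finitely many *arcs*, which lie in $\Omega$ except possibly at their ends, and *rests*, which lie in a side. Its action is

$$A_w(\gamma)=\int_{\rm arcs}L(\dot\gamma)\,d\tau-\int_{\rm rests}f(u)\,d\tau+\int_s^tG(\tau,\gamma(\tau))\,d\tau .$$

**Lemma 5.** *Every path satisfies*

$$V(t,\gamma(t))\le V(s,\gamma(s))+A_w(\gamma).\tag{5}$$

*Equality holds if and only if all arcs are genuine characteristics and $f(y)=f(u)$ a.e. on all rests.*

*Proof.* By Fubini's theorem, the chain rule for $V$ holds locally along almost every horizontal translate of $\gamma$. Letting the translation tend to zero gives $\frac d{d\tau}V(\tau,\gamma)=y\dot\gamma-f(y)+G$ a.e. Here $y$ is either one-sided trace on an arc, and the inner trace on a rest. Now use (2) and Fenchel's inequality $y\dot\gamma-f(y)\le L(\dot\gamma)$, in which equality means $\dot\gamma=f'(y)$. ∎

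A path with equality in (5) is called *optimal*.

**Lemma 6.**

(a) *Let $w_n\to w$, and let $\xi_n$ be genuine characteristics for $w_n$ with durations bounded away from zero. Then a subsequence converges, with its ends and values, to a genuine characteristic for $w$.*

(b) *No genuine characteristic starts at an exit point.*

(c) *Every genuine characteristic ending in $\Omega_T$ is the last arc of an optimal path that starts at time $0$ and whose rests contain no exit points except possibly their lower ends. We call such a path a broken characteristic. The number of its arcs is bounded uniformly in $w$.*

(d) *The foot of a genuine characteristic satisfies $u(P-)\le q\le u(P+)$.*

*Proof.* (a) A subsequence converges to a solution of (4), and equality in (5) passes to the limit with the integrand $L(\dot\xi)$. Solutions of (4) are straight in the collar, so the limit is either an arc or lies entirely in a side. The second case contradicts (5), since $L(0)=-\min f>-f(u)$. In the first case Lemma 5 applies.

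(b) Otherwise two characteristics would form an optimal path with a kink in the collar. Cutting off the kink lowers the action, because $L$ is strictly convex and $G_x=0$. This contradicts (5).

(c) A genuine characteristic that approaches a side has started at time $0$ or has crossed the collar. Hence (a) shows that the set of exit points is closed in $\{t>0\}$. Together with Proposition 2(iii), it also shows that every point at which the trace of $f'(y)$ points strictly outward is an exit point.

Suppose that the given characteristic starts on a side at time $\tau>0$. Let $\theta\le\tau$ be the last exit time on that side, or $0$ if there is none. Then $\theta<\tau$ by (b), and $y=u$ a.e. on $(\theta,\tau)$ by (2). Prepend this rest and, if $\theta>0$, a genuine characteristic that ends at its lower end. Then repeat. Every arc with both ends on the sides crosses the collar, which bounds the number of steps.

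(d) Take the path from (c) and fix a point $P'$ on the first straight part of its last arc. Move $P$ along $\Gamma$, keeping $PP'$ straight and adjusting the preceding rest or the starting point. A segment with increment $(\tau,\zeta)$ contributes $\tau L(\zeta/\tau)$ to the action, and

$$\nabla\big(\tau L(\zeta/\tau)\big)=(-f(q),q)\qquad\text{where }f'(q)=\zeta/\tau.\tag{6}$$

Thus the minimal quantity $V(0,\gamma(0))+A_w(\gamma)$ varies at the one-sided rates $(u-q)\,dx-(f(u)-f(q))\,dt$. In the positive direction of $\Gamma$ this expression has the sign of $u-q$, since on a side both $f'(u)$ and $f'(q)$ point inward. The assertion follows. ∎

### 2.4. Structure and differentiability of the terminal state

Let $X$ be the forward flow of $\bar y$. Let $c=g_y$ and $g_z$ be evaluated at $(\bar y,\bar z)$. Since $g$ is affine in $y$, the function $c$ is continuous.

**Definition 7.** For a bounded Borel function $\phi$ on $\Omega$, let $\Pi_t\phi(s,x)=\phi(X(t;s,x))$ if $s<t$ and $X(\cdot;s,x)$ stays in $\Omega$ on $[s,t]$. Otherwise let $\Pi_t\phi(s,x)=0$. The *adjoint state* with end data $\phi$ is

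$$p^\phi(s,x)=\Pi_T\phi(s,x)\,\exp\int_s^Tc\big(t,X(t;s,x)\big)\,dt,\tag{7}$$

which is read as $0$ if the characteristic reaches a side.

Traces on $\Gamma$ are taken along rays:

$$\pi(P,q)=\lim_{s\downarrow0}\pi\big(P+s(1,f'(q))\big),\qquad\pi(P)=\pi(P,\bar u(P-)).$$

Let $u_j^\pm=\bar u(P_j\pm)$, with one exception. At a transition point, the limit from earlier times is replaced by the value of the arriving characteristic, so that $u_j^->u_j^+$. With $\omega_j(q)=(-f(q),q)\cdot\delta P_j$, set

$$\begin{aligned}B(\pi)\delta w={}&\int_\Gamma\pi\,\delta u\,\big(dx-f'(\bar u)\,dt\big)+\sum_{u_j^-\ge u_j^+}\pi(P_j)\big(\omega_j(u_j^-)-\omega_j(u_j^+)\big)\\&-\sum_{u_j^-<u_j^+}\int_{u_j^-}^{u_j^+}\pi(P_j,q)\,\omega_j'(q)\,dq,\\[4pt]\Lambda(\phi)\delta w={}&B(p^\phi)\delta w+\iint_{\Omega_T}p^\phi g_z\,\delta z .\end{aligned}\tag{8}$$

The existence of the traces is part of the assertions below.

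**Theorem 8** (Differentiability of the mass). *Let (ND3) hold, and let $x'<x''$ be continuity points of $\bar y(T,\cdot)$ in $\Omega$. Then $w\mapsto\int_{x'}^{x''}y(T,x;w)\,dx$ is strictly differentiable at $\bar w$, with derivative $\Lambda(1_{(x',x'')})$.*

The proof is given in Appendix A.

Under (ND), let $\bar x_1<\dots<\bar x_K$ be the jumps of $\bar y(T,\cdot)$ and the ends of fan edges in $(a,b)$. Put $\bar x_0=a$, $\bar x_{K+1}=b$ and $I_k=[\bar x_{k-1},\bar x_k]$.

**Theorem 9** (Structure of the terminal state). *Let (ND) hold. There are $C^1$ functions $Y_k$ on neighborhoods of $I_k\times\{\bar w\}$, and functions $x_k$ that are strictly differentiable at $\bar w$ with $x_k(\bar w)=\bar x_k$, such that for $w$ near $\bar w$*

$$y(T,x;w)=Y_k(x,w)\qquad\text{for }x_{k-1}(w)<x<x_k(w),\quad k=1,\dots,K+1.\tag{9}$$

*Here $x_0\equiv a$ and $x_{K+1}\equiv b$ are continuity points of $y(T,\cdot;w)$.*

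*Proof.* **Step 1: the functions $Y_k$.** By Lemma 6(d), every foot belongs to one of finitely many families:

- the pairs $(P,u(P))$ between two consecutive nodes, parametrized by the arc length $\sigma$ of $P$ on $\Gamma$;
- the pairs $(P,\sigma)$ with $u(P-)\le\sigma\le u(P+)$ at a fan center $P$.

Solving (4) up to time $T$ gives $C^1$ functions $(\Xi,Q)(\sigma,w)$. They extend slightly beyond the ends of the family if the pieces are continued linearly past the corners. The derivative $\partial_\sigma(\xi,q)$ solves a linear homogeneous system and is nonzero at the foot. Hence $(\Xi_\sigma,Q_\sigma)\ne0$.

To $x\in I_k$ assign the genuine characteristic with terminal value $\bar y(T,x)$, using limits from inside $I_k$ at the ends. Its foot is continuous in $x$ by Lemma 6(a). By (ND2) and the choice of the $\bar x_k$, the foot stays in one family. Its parameter $\sigma(x)$ is strictly increasing, because these characteristics do not cross.

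The Lipschitz bound in (ND1) now gives $|Q_\sigma|\le C\,\Xi_\sigma$ on $\sigma(I_k)$, so $\Xi_\sigma>0$ there. We define $Y_k$ by $Y_k(\Xi(\sigma,w),w)=Q(\sigma,w)$, using the implicit function theorem.

**Step 2: the representation.** Let $(x,w)\to(x^*,\bar w)$ with $x^*\in[a,b]$. By Lemma 6(a), the feet of genuine characteristics for $w$ ending at $(T,x)$ accumulate only at feet of those for $\bar w$ ending at $(T,x^*)$. There are three cases.

If $x^*\in I_k$ is none of $\bar x_1,\dots,\bar x_K$, the limiting foot is unique and interior to its family. Hence $y(T,x\pm;w)=Y_k(x,w)$ near $(x^*,\bar w)$.

If $x^*=\bar x_k$ is the end of a fan edge, the feet lie in the two families that meet at this edge. Their common member ends at a point $x_k(w)$, which is $C^1$ in $w$. Since $\Xi_\sigma>0$, the left family reaches only points $x\le x_k(w)$, and the right family only points $x\ge x_k(w)$. This gives (9) near $x^*$.

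If $x^*=\bar x_k$ is a jump, then (ND1) and (ND2) give $y(T,x\pm;w)\in\{Y_k(x,w),Y_{k+1}(x,w)\}$ on a small interval around $x^*$, where $Y_k>Y_{k+1}$. By the first case, the state equals $Y_k$ at the left end of this interval and $Y_{k+1}$ at the right end. It has bounded variation and no upward jumps, so it switches at exactly one point $x_k(w)$. Since the interval can be taken arbitrarily small, $x_k(w)\to\bar x_k$.

Compactness of $[a,b]$ yields (9).

**Step 3: the shock positions.** At a jump $\bar x_k$, fix $x'\in\operatorname{int}I_k$ and $x''\in\operatorname{int}I_{k+1}$. Then $\zeta=x_k(w)$ solves

$$\int_{x'}^{\zeta}Y_k(x,w)\,dx+\int_\zeta^{x''}Y_{k+1}(x,w)\,dx=\int_{x'}^{x''}y(T,x;w)\,dx .$$

The left side is $C^1$ in $(\zeta,w)$, and its $\zeta$-derivative is $Y_k-Y_{k+1}>0$. Thus $x_k(w)$ is a $C^1$ function of $w$ and of the right side, to which Theorem 8 applies. ∎

**Corollary 10** (Adjoint representation). *Let (ND) hold, and let $\phi$ be a uniform limit of step functions on $[a,b]$, extended by zero. Then*

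$$\Lambda(\phi)=\sum_{k=1}^{K+1}\int_{I_k}\phi(x)\,\partial_wY_k(x,\bar w)\,dx+\sum_{k=1}^K\phi(\bar x_k)\,[\bar y(T,\bar x_k)]\,x_k'(\bar w).\tag{10}$$

*In particular, $x_k'(\bar w)=\Lambda(1_{\{\bar x_k\}})/[\bar y(T,\bar x_k)]$ at every jump.*

*Proof.* Both sides are linear and bounded in the supremum norm of $\phi$, so it suffices to treat indicators of points and open intervals. For intervals whose ends are continuity points, differentiate the integral of (9) and use Theorem 8.

For a point or interval containing no jump, $p^\phi$ is carried by the genuine characteristics ending there, and it is constant along them in the collar. Its traces therefore exist. Both sides of (10) vanish for such a point and tend to zero with the length of such an interval. This extends (10) to intervals that end at a jump. The indicator of a jump is then obtained by subtraction. ∎

Writing out (8) on the three parts of $\Gamma$ gives the formula for $x_k'(\bar w)$ in [15, Theorem 13].

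## 3. The optimal control problem

### 3.1. The cost and the rescaled constraint

**Lemma 11.** *Let (ND) hold, and let $y_d$ be continuous at the jumps of $\bar y(T,\cdot)$ in $[a,b]$. Then $J-R$ is strictly differentiable at $\bar w$. Its derivative is $\Lambda(\phi)$, where $\phi=[\psi(\bar y(T,\cdot),y_d)]/[\bar y(T,\cdot)]$ at these jumps and $\phi=\psi_y(\bar y(T,\cdot),y_d)$ elsewhere in $[a,b]$.*

*Proof.* By (9),

$$J(w)-R(w)=\sum_{k=1}^{K+1}\int_{I_k}\psi(Y_k,y_d)\,dx+\sum_{k=1}^K\int_{\bar x_k}^{x_k(w)}\big(\psi(Y_k,y_d)-\psi(Y_{k+1},y_d)\big)\,dx .$$

The first sum is $C^1$. The integrands in the second sum are Lipschitz in $w$ and continuous at $(\bar x_k,\bar w)$, with value zero at a fan edge. Its terms therefore have the strict derivatives $[\psi(\bar y(T,\cdot),y_d)]\,x_k'(\bar w)$ at jumps and $0$ at fan edges. Now apply (10). ∎

As in [15], we pull the constraint back to fixed intervals. Let $H_k=Y_k-y_{\max}$, and for $x\in I_k$ set

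$$\chi_k(x,w)=\frac{\bar x_k-x}{|I_k|}\,x_{k-1}(w)+\frac{x-\bar x_{k-1}}{|I_k|}\,x_k(w),\qquad F_k(w)(x)=H_k\big(\chi_k(x,w),w\big).$$

Near $\bar w$, the state constraint is equivalent to $F(w)\le0$ in $Z=\prod_kC(I_k)$. By Theorem 9 and the chain rule, $F$ is strictly differentiable at $\bar w$, with

$$F_k(\bar w)=H_k(\cdot,\bar w),\qquad F_k'(\bar w)=\partial_wY_k(\cdot,\bar w)+\partial_xH_k(\cdot,\bar w)\,\partial_w\chi_k(\cdot,\bar w).\tag{11}$$

The cone of nonpositive functions has interior points in $Z$. Robinson's constraint qualification therefore reads

$$F(\bar w)+F'(\bar w)(\tilde w-\bar w)<0\qquad\text{for some }\tilde w\in W_{ad}.\tag{12}$$

### 3.2. First order necessary conditions

**Theorem 12.** *Let (A1) and (A2) hold. Let $\bar w$ be a local solution of (P) that satisfies (ND) and (12), and let $y_d$ be continuous at the jumps of $\bar y(T,\cdot)$ in $[a,b]$. Then there are nonnegative Radon measures $\mu_k$ on $I_k$ such that*

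$$H_k(\cdot,\bar w)\le0\ \text{ on }I_k,\qquad\sum_{k=1}^{K+1}\int_{I_k}H_k(x,\bar w)\,d\mu_k=0,\tag{13}$$

$$J'(\bar w)(w-\bar w)+\sum_{k=1}^{K+1}\int_{I_k}F_k'(\bar w)(w-\bar w)\,d\mu_k\ge0\qquad\text{for all }w\in W_{ad}.\tag{14}$$

*Moreover,*

$$\int_{I_k}F_k'(\bar w)\,d\mu_k=\int_{I_k}\partial_wY_k(x,\bar w)\,d\mu_k+\sum_{i\in\{k-1,k\}}\mu_k(\{\bar x_i\})\,\partial_xH_k(\bar x_i,\bar w)\,x_i'(\bar w).\tag{15}$$

*Proof.* No $d\in W_{ad}-\bar w$ satisfies both $J'(\bar w)d<0$ and $F(\bar w)+F'(\bar w)d<0$. Otherwise

$$F(\bar w+sd)=(1-s)F(\bar w)+s\big(F(\bar w)+F'(\bar w)d\big)+o(s)<0$$

and $J(\bar w+sd)<J(\bar w)$ for small $s>0$.

We may thus separate the convex set of pairs $(J'(\bar w)d,\,F(\bar w)+F'(\bar w)d)$ from the open negative cone of $\mathbb R\times Z$. This gives $\mu_0\ge0$ and nonnegative measures $\mu=(\mu_k)$, not all zero, with

$$\mu_0J'(\bar w)d+\langle\mu,F(\bar w)+F'(\bar w)d\rangle\ge0\qquad\text{for all }d\in W_{ad}-\bar w.\tag{16}$$

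By (12), $\mu_0>0$, and we normalize $\mu_0=1$. Taking $d=0$ and using $F(\bar w)\le0$ gives (13). Then (16) becomes (14).

By (13), $\mu_k$ is carried by maximum points of $H_k(\cdot,\bar w)$. At the interior ones $\partial_xH_k=0$, so (11) yields (15). ∎

Conditions (13) and (14) are (35)–(37) of [15], and (15) gives the reduced form (41) there.

## 4. Moreau–Yosida regularization

For $\varepsilon>0$ consider

$$\min_{w\in W_{ad}}\ J(w)+\frac1{2\varepsilon}\int_a^b\big(y(T,x;w)-y_{\max}(x)\big)_+^2\,dx.\tag{P$_\varepsilon$}$$

Strict differentiability at $\bar w$ also suffices for [15, Theorem 41].

**Theorem 13.** *Let the assumptions of Theorem 12 hold, with $R\in C^1$. Let $\varepsilon_n\downarrow0$, and let $w_n\to\bar w$ be local solutions of $(\mathrm P_{\varepsilon_n})$. Then, for large $n$, the functions*

$$\lambda_{n,k}=\varepsilon_n^{-1}H_k(\cdot,w_n)_+\,1_{(x_{k-1}(w_n),\,x_k(w_n))}$$

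*are bounded in $L^1(a,b)$, and a subsequence converges weak-$*$ to measures $\mu_k\ge0$ on $I_k$ that satisfy (13)–(15).*

*Proof.* With $\kappa_k=\partial_x\chi_k$, the penalty equals $\frac1{2\varepsilon}\sum_k\int_{I_k}\kappa_k(F_k)_+^2$. Put $\nu_n=\varepsilon_n^{-1}\kappa(w_n)F(w_n)_+$ and $m_n=\|\nu_n\|_{L^1}$.

Fix $w\in W_{ad}$ and let $d=w-\bar w$. Compare the penalized costs at $w_n+s(w-w_n)$ and at $w_n$, divide by $s$, and let $s\downarrow0$. The variation of $\kappa$ contributes at most $C\|F(w_n)_+\|_\infty m_n=o(1)m_n$ as $n\to\infty$. Strict differentiability of $J$ and $F$ therefore gives

$$J'(\bar w)d+\langle\nu_n,F'(\bar w)d\rangle\ge-o(1)(1+m_n).$$

Since $\langle\nu_n,F(w_n)\rangle\ge0$, this remains true when $\langle\nu_n,F(\bar w)\rangle$ is added on the left. The choice $w=\tilde w$ from (12) then shows that $m_n$ is bounded. Every weak-$*$ cluster point of $(\nu_n)$ satisfies (16) with $\mu_0=1$, and hence (13)–(15).

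Finally, $\lambda_{n,k}\,dx$ is the image of $\nu_{n,k}\,dx$ under $\chi_k(\cdot,w_n)$, which tends uniformly to the identity. The two sequences thus have the same masses and the same limits. ∎

## 5. Conclusion and possible extensions

The optimality conditions for (P) reduce to the differentiability of the mass between two continuity points. That property rests on the uniqueness of optimal paths and needs no information on the shocks between them. In particular, Theorem 8 still applies when shocks meet at the final time, as they can for optimal controls of related problems [4]. Theorem 9 fails there, and we do not treat that case.

## Appendix A. Proof of Theorem 8

Call $(t,x)\in\Omega_T$ *regular* if $\bar y(t,\cdot)$ is continuous at $x$. Since $g$ is affine in $y$, estimate (3) gives

$$\Delta g=\rho+o(h)\ \text{ in }L^1(\Omega_T),\qquad\rho:=c\,\Delta y+g_z\,\delta z.\tag{17}$$

**Step 1: uniqueness and stability of optimal paths.** For $\bar w$, exactly one optimal path $\gamma$ leads from time $0$ to a given regular point $(t,x)$. Indeed, its last arc is unique by Proposition 2(iii). Suppose that this arc starts on a side at time $\tau>0$, and define $\theta$ as in the proof of Lemma 6(c). The preceding rest begins at time $0$ or at an exit time, hence no later than $\theta$. If $\theta>0$, it is the time of a transition point. By (ND3) and Lemma 5, the rest then begins exactly at $\theta$, and the preceding arc is unique. Now repeat the argument.

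Let $w_n\to\bar w$ and $x_n\to x$, and let $\gamma_n$ be broken characteristics for $w_n$ ending at $(t,x_n)$. Their arcs have durations bounded away from zero, except that a first arc may shrink to a corner. By Lemma 6(a), the other arcs converge along a subsequence. Equality in (5) passes to the limit, so the limiting path is $\gamma$. Thus $\gamma_n\to\gamma$ uniformly and, with the stated exception, arc by arc.

**Step 2: variation of the potential.** Prolong $\gamma$ by the initial segment from $(0,\mathfrak a)$ to $(0,\gamma(0))$. The prolonged path carries the values $\bar u$ on $\Gamma$ and $q$ on its arcs. Define

$$\ell_\gamma\delta w=\int_{\gamma\cap\Gamma}\delta u\,\big(dx-f'(\bar u)\,dt\big)+\sum_{P_j\in\gamma}\big(\omega_j(q_j^{\rm in})-\omega_j(q_j^{\rm out})\big).\tag{18}$$

The integral follows the prolonged path, and $q_j^{\rm in}$, $q_j^{\rm out}$ are the values that it carries just before and after $P_j$. We claim that

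$$\Delta V(t,x)=\ell_\gamma\delta w+\int_0^t\Delta G(s,\gamma(s))\,ds+o(h).\tag{19}$$

Let $\tilde x\to x$ together with $w,\hat w\to\bar w$, and let $\hat\gamma$ be a broken characteristic for $\hat w$ ending at $(t,\tilde x)$. We turn it into a competitor for $w$. Whenever an end of an arc tends to $P_j(\bar w)$, shift that end by $\delta P_j$. Redraw the adjacent straight part of the arc, of fixed small duration, and adjust the adjacent rest or initial segment. By Step 1 the result is a path. The right side of (5), with $s=0$, changes as follows.

- The modifications lie in the collar, so the $G$-term changes by $\int_0^t\Delta G(s,\hat\gamma(s))\,ds$.
- By (6), shifting the upper end of an arc contributes $\omega_j(q_j^{\rm in})+o(h)$. Shifting the lower end contributes $-\omega_j(q_j^{\rm out})+o(h)$.
- The remaining terms are integrals of $u\,dx-f(u)\,dt$ along $\Gamma$. The portion between a shifted end and $P_j(\hat w)$ has length $o(1)$ and is translated rigidly, and the data on it change by $O(h)$. Up to $o(h)$ in the difference, we may therefore replace that end by the switching point. We are left with integrals of single $C^1$ pieces between limits that are unmoved or are switching points. Their variations are the other terms of (18), up to $o(h)$.

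Since (5) is an equality for $\hat w$ and $\hat\gamma$, we obtain

$$\Delta V(t,\tilde x)\le\ell_\gamma\delta w+\int_0^t\Delta G(s,\hat\gamma(s))\,ds+o(h).\tag{20}$$

Exchanging $w$ and $\hat w$ gives the reverse inequality, with a broken characteristic for $w$ in place of $\hat\gamma$.

It remains to replace these two curves by $\gamma$. By (3), (17) and the uniform continuity of $c$,

$$\int_0^t\big(\Delta G(s,\hat\gamma)-\Delta G(s,\gamma)\big)\,ds=\int_0^tc(s,\gamma)\big(\Delta V(s,\hat\gamma)-\Delta V(s,\gamma)\big)\,ds+o(h).$$

Set $e(s)=0$ on the rests of $\gamma$, where $c=0$. Elsewhere set

$$e(s)=\limsup_{\tilde x\to\gamma(s),\ w,\hat w\to\bar w}h^{-1}\big|\Delta V(s,\tilde x)-\Delta V(s,\gamma(s))\big| .$$

This function is bounded by (3). It is measurable, being a decreasing limit of suprema of continuous functions. Fatou's lemma, (20) and its reverse give

$$\limsup h^{-1}\Big|\Delta V(t,\tilde x)-\ell_\gamma\delta w-\int_0^t\Delta G(s,\gamma)\,ds\Big|\le\|c\|_\infty\int_0^te(s)\,ds.\tag{21}$$

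Applying this with $\tilde x$ and with $x$ yields $e(t)\le2\|c\|_\infty\int_0^te$. The same inequality holds at every earlier point of $\gamma$ in $\Omega_T$, since that point is regular and its optimal path is a restriction of $\gamma$. Gronwall's lemma gives $e=0$, and (21) proves (19).

**Step 3: the region between two paths.** Let $\gamma_1,\gamma_2$ be the optimal paths to regular points $(t,x')$ and $(t,x'')$, where $x'<x''$. If they meet, then by uniqueness they coincide at all earlier times. Hence $\gamma_1\le\gamma_2$. Let $D=\{(s,x):0<s<t,\ \gamma_1(s)<x<\gamma_2(s)\}$. We show that

$$\Pi_t1_{(x',x'')}=1_D,\qquad\ell_{\gamma_2}-\ell_{\gamma_1}=B(1_D).\tag{22}$$

By Proposition 2, a characteristic that meets an arc of $\gamma_1$ or $\gamma_2$ in $\Omega_T$ follows that arc in both time directions. The first identity thus holds unless a forward characteristic $X$ in $D$ reaches a rest, say at a point $(s,\mathfrak a)$ of $\gamma_1$.

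Suppose that this happens. Genuine backward characteristics from points to the right of $X$ stay to its right. Letting these points tend to $(s,\mathfrak a)$ and using Lemma 6(a), we find a genuine characteristic $\xi\ge X>\gamma_1$ that ends at $(s,\mathfrak a)$. By Lemma 6(c), this point is the lower end of the rest. It is therefore a transition point at which two genuine characteristics end, contrary to (ND3).

For the second identity, the common parts of the two prolonged paths cancel. What remains is (18) along $\partial D$ without its top, oriented like $\Gamma$. The integral terms agree with those of (8). At a switching point $P_j\in\partial D$ there are three possibilities.

- *The boundary $\partial D$ follows $\Gamma$ through $P_j$.* Then $P_j$ is not an exit point, the two values are $u_j^-,u_j^+$, and the trace of $1_D$ is $1$.
- *An arc ends at $P_j$.* Then $P_j$ is a transition point. By our convention the two values are again $u_j^-,u_j^+$, and the trace is $1$.
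- *An arc starts at $P_j$.* Then $u_j^-\le q_j^{\rm in}\le q_j^{\rm out}\le u_j^+$ by Lemma 6(b),(d). For $u_j^-<q<u_j^+$, the ray of speed $f'(q)$ starts in $D$ exactly when $q_j^{\rm in}<q<q_j^{\rm out}$.

In each case the term of $B(1_D)\delta w$ at $P_j$ equals $\omega_j(q_j^{\rm in})-\omega_j(q_j^{\rm out})$. This proves (22).

**Step 4: Duhamel's formula.** Define

$$E_t(\phi)=\int_\Omega\phi\,\Delta y(t,\cdot)\,dx-B(\Pi_t\phi)\delta w-\iint_{\Omega_T}(\Pi_t\phi)\,\rho .$$

By (3), $|E_t(\phi)|\le Ch\sup|\phi|$. Subtracting (19) at two regular points and using (17) and (22) gives $E_t(1_{(x',x'')})=o(h)$. For the indicator of a single regular point, $\Pi_t\phi$ is carried by one arc, and $E_t(\phi)=0$. Consequently, the traces of $\Pi_t\phi$ exist and

$$E_t(\phi)=o(h)\tag{23}$$

whenever $\phi$ is a uniform limit of compactly supported step functions with regular break points.

Now let $\phi=1_{(x',x'')}$ be as in the theorem, with paths $\gamma_1,\gamma_2$, and let $p=p^\phi$. By (22), $p(t,\cdot)$ vanishes outside $(\gamma_1(t),\gamma_2(t))$. By Proposition 2(iv), it is continuous in this interval and has limits at its ends. Each end is regular or lies on a side, near which $c=0$. Since regular points are dense at every time, (23) applies to $(cp)(t,\cdot)$ for $0<t<T$.

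Integrating $\dot p=-cp$ along forward characteristics gives

$$p=\Pi_T\phi+\int_0^T\Pi_t\big((cp)(t,\cdot)\big)\,dt .$$

By dominated convergence and Fubini's theorem, $p$ has traces and $B$ commutes with this integral. Therefore

$$\begin{aligned}o(h)&=E_T(\phi)+\int_0^TE_t\big((cp)(t,\cdot)\big)\,dt\\&=\int_{x'}^{x''}\Delta y(T,x)\,dx+\iint_{\Omega_T}cp\,\Delta y-B(p)\delta w-\iint_{\Omega_T}p\,\rho\\&=\int_{x'}^{x''}\Delta y(T,x)\,dx-\Lambda(\phi)\delta w .\qquad∎\end{aligned}$$

**Remark 14.** As an intermediate result, [15] asserts that the shock positions are $C^1$ near $\bar w$. Theorems 12 and 13 do not need this. It does follow from the proof above if the data form no stationary shock at a corner and if the further conditions of [15] hold at each transition point. These say that the point is a switching point $P_j$, that the state just below $P_j(w)$ is a $C^1$ function of $(t,x,w)$, and that the arriving value satisfies $f(\bar u(\theta-))<f(q)<f(\bar u(\theta+))$, with limits taken in time.

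Indeed, for $w$ near $\bar w$, Step 1 places the transition points of the broken characteristics to $(T,x')$ and $(T,x'')$ near those of $\bar w$ or near a corner. Moving the end of the arriving arc, as in Lemma 6(d), gives $f(u(\theta-))\le f(q)\le f(u(\theta+))$ at each of them. This is impossible near a corner. Near $P_j$ it forces the point to be $P_j(w)$, where (ND3) holds. The proof needs (ND3) at no other point, because a backward path between the two given ones joins one of them on reaching a side. The mass is thus strictly differentiable at every $w$ near $\bar w$, so it and the shock position are $C^1$.

## References

[1] C. Bardos, A. Y. le Roux, and J.-C. Nédélec, *First order quasilinear equations with boundary conditions*, Comm. Partial Differential Equations, 4 (1979), pp. 1017–1034.

[2] F. Bouchut and F. James, *One-dimensional transport equations with discontinuous coefficients*, Nonlinear Anal., 32 (1998), pp. 891–933.

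[3] A. Bressan and G. Guerra, *Shift-differentiability of the flow generated by a conservation law*, Discrete Contin. Dynam. Systems, 3 (1997), pp. 35–58.

[4] A. Bressan and K. T. Nguyen, *Generic solutions to controlled balance laws*, arXiv:2410.20032.

[5] C. M. Dafermos, *Generalized characteristics and the structure of solutions of hyperbolic conservation laws*, Indiana Univ. Math. J., 26 (1977), pp. 1097–1119.

[6] J. M. Danskin, *The theory of max-min, with applications*, SIAM J. Appl. Math., 14 (1966), pp. 641–664.

[7] C. Esteve-Yagüe and E. Zuazua, *Differentiability with respect to the initial condition for Hamilton–Jacobi equations*, arXiv:2110.11845.

[8] K. T. Joseph and G. D. Veerappa Gowda, *Explicit formula for the solution of convex conservation laws with boundary condition*, Duke Math. J., 62 (1991), pp. 401–416.

[9] P. D. Lax, *Hyperbolic systems of conservation laws II*, Comm. Pure Appl. Math., 10 (1957), pp. 537–566.

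[10] P. G. LeFloch, *Explicit formula for scalar non-linear conservation laws with boundary condition*, Math. Methods Appl. Sci., 10 (1988), pp. 265–287.

[11] S. Pfaff, *Optimal control of a hyperbolic conservation law on a bounded domain with switching controls*, Dissertation, Technische Universität Darmstadt, 2015.

[12] S. Pfaff and S. Ulbrich, *Optimal boundary control of nonlinear hyperbolic conservation laws with switched boundary data*, SIAM J. Control Optim., 53 (2015), pp. 1250–1277.

[13] F. Poupaud and M. Rascle, *Measure solutions to the linear multi-dimensional transport equation with non-smooth coefficients*, Comm. Partial Differential Equations, 22 (1997), pp. 337–358.

[14] M. R. Sahoo, A. Sen, and M. Singh, *Initial boundary value problem for 1D scalar balance laws with strictly convex flux*, arXiv:2206.04986.

[15] J. M. Schmitt and S. Ulbrich, *Optimal boundary control of hyperbolic balance laws with state constraints*, SIAM J. Control Optim., 59 (2021). Statement and equation numbers refer to the preprint version.

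[16] S. Ulbrich, *A sensitivity and adjoint calculus for discontinuous solutions of hyperbolic conservation laws with source terms*, SIAM J. Control Optim., 41 (2002), pp. 740–797.

[17] S. Ulbrich, *Adjoint-based derivative computations for the optimal control of discontinuous solutions of hyperbolic conservation laws*, Systems Control Lett., 48 (2003), pp. 313–328.
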